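# A Short Proof of the Steepest Ascent Theorem for Triangle-Free 2-Matchings in Subcubic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kobayashi proved that steepest ascent over degree sequences finds a maximum weight triangle-free 2-matching in a simple subcubic graph on $n$ vertices in $O(n^3\gamma)$ time, where $\gamma$ is the cost of one weighted $b$-matching computation. We give a short, elementary proof of this theorem for arbitrary real weights. It uses no shrinking, no gadgets and no results on jump systems. The key observation is that, in a subcubic graph, the complement of a triangle-free 2-matching contains a matching with an edge in every triangle. The same observation reduces the subcubic problem to one ordinary maximum weight matching computation, without adding any vertex or edge.

## 1 Introduction

### 1.1 Previous works

A *2-matching* is an edge set with at most two edges at each vertex. It is *triangle-free* if no three of its edges form a cycle. Hartvigsen [3] showed how to find a triangle-free 2-matching of maximum size. The weighted problem was first solved for *subcubic* graphs, whose degrees are at most three. The special case of 2-factors in cubic graphs is credited to Vornberger [15].

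**Theorem 1.1** (Hartvigsen and Li [4]). *In a subcubic graph, a triangle-free 2-matching of maximum weight can be found in polynomial time.*

The algorithm of [4] is primal-dual. Kobayashi [5] then showed that plain steepest ascent suffices. Paluch and Wasylkiewicz [12] gave a simpler proof of Theorem 1.1 and an $O(n^2\log n)$ algorithm. They replace certain triangles by gadgets with ten new vertices each, solve one $b$-matching problem, and remove the remaining triangles by local exchanges. Recently, Mömke [8] gave a polynomial-time algorithm for all simple graphs, with a much longer proof. The algorithms of [12] and [8] are different from that of [5].

The analysis in [5] has three parts. The objective function is evaluated by shrinking triangles. It is shown to be M-concave on a jump system, in the sense of Murota [9], by contracting edges, analyzing a minimal alternating path, and lifting that path back. Correctness and the iteration bound are then taken from the general theory of Murota and Tanaka [9, 10].

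Kobayashi [6] later proved M-concavity for general graphs. Related decompositions into alternating trails are due to Paluch [11] and to Kobayashi and Noguchi [7]. The proof in [7] is an induction with several graph transformations, and Mömke [8, Section 4.1] reports another proof.

### 1.2 Our result

Let $G=(V,E)$ be a simple subcubic graph with $n$ vertices and weights $w:E\to\mathbf R$. For $F\subseteq E$, let $d_F(v)$ be the number of edges of $F$ at $v$. Following [5], we write $J_{\rm tri}(G)$ for the set of vectors $d_M$ of triangle-free 2-matchings $M$. For $x\in J_{\rm tri}(G)$, put

$$f_{\rm tri}(x)=\max\{w(M)\mid M\text{ is a triangle-free 2-matching with }d_M=x\}.$$

Kobayashi's algorithm is the following.

**Steepest Ascent Algorithm for $f_{\rm tri}$**

**Step 0.** Start from $x=\mathbf 0$.

**Step 1.** Among all $y\in J_{\rm tri}(G)$ with $\|y-x\|_1\le 2$, choose a vector $y^*$ with the largest value of $f_{\rm tri}$. Ties are broken arbitrarily.

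**Step 2.** If $f_{\rm tri}(y^*)>f_{\rm tri}(x)$, replace $x$ by $y^*$ and repeat Step 1. Otherwise, return a triangle-free 2-matching attaining $f_{\rm tri}(x)$.

Given edge weights and $b\in\{0,1,2\}^V$, a classical weighted $b$-matching algorithm finds a heaviest $F\subseteq E$ with $d_F=b$, or reports that there is none (see [14]). Let $\gamma=\Omega(n)$ be its running time. Our aim is a short proof of the main theorem of [5].

**Theorem 1.2** (Kobayashi [5]). *For every simple subcubic graph with real edge weights, the algorithm above returns a maximum weight triangle-free 2-matching, and it can be implemented in $O(n^3\gamma)$ time.*

This implies Theorem 1.1. The $b$-matching algorithm is the only outside result in our proof, and each of the three parts of [5] is replaced by a direct argument.

- Once the degrees are fixed, the number of triangles in a 2-matching is an affine function of its edges. A change of weights therefore evaluates $f_{\rm tri}$.
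- Two matchings, each with an edge in every triangle, tell us how to pair the edges of a symmetric difference. Every alternating trail of this pairing can be switched without creating a triangle.
- After $k$ updates, the current solution is optimal among those with at most $k$ edges. This gives both correctness and the iteration bound.

The lemma behind the second point also gives a direct proof of Theorem 1.1. It has the running time of [12], but needs neither gadgets nor a repair step.

**Theorem 1.3.** *Let $G$ be a simple subcubic graph with real edge weights, and delete its edges of negative weight. A maximum weight triangle-free 2-matching can be obtained from one maximum weight matching computation in the remaining graph, with modified weights, and $O(n)$ further operations. The total time is $O(n^2\log n)$.*

Section 2 fixes notation. Section 3 evaluates $f_{\rm tri}$, and Section 4 completes the proof of Theorem 1.2. Section 5, which that proof does not need, derives the M-concavity of $f_{\rm tri}$ and Theorem 1.3.

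## 2 Preliminaries

Throughout, $G=(V,E)$ is simple and subcubic. It has $O(n)$ edges, and its triangles can be listed in $O(n)$ time. We identify triangles and trails with their edge sets. An edge set *hits* a triangle if it contains one of its edges. We often use the fact that any two edges of a triangle share a vertex.

For a function $g$ and a set $S$, write $g(S)=\sum_{s\in S}g(s)$. Thus $d_F(V)=2|F|$. The unit vector of $v\in V$ is denoted by $\chi_v$.

Let $\triangle$ denote symmetric difference. If $P\subseteq M\triangle N$, then $M\triangle P$ and $N\triangle P$ together use each edge as often as $M$ and $N$ do. Hence

$$w(M\triangle P)+w(N\triangle P)=w(M)+w(N),\qquad d_{M\triangle P}+d_{N\triangle P}=d_M+d_N. \tag{1}$$

## 3 Computing values of $f_{\rm tri}$

Kobayashi [5] observed that a triangle-free 2-matching with degree two at all vertices of a triangle uses exactly two edges of that triangle. We turn this observation into a penalty.

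**Lemma 3.1.** *Given $x\in\{0,1,2\}^V$, we can decide in $O(\gamma)$ time whether $x\in J_{\rm tri}(G)$ and, if so, find a triangle-free 2-matching attaining $f_{\rm tri}(x)$.*

*Proof.* Let $\mathcal T$ be the set of triangles with $x(v)=2$ at all three vertices, and let $c(e)$ be the number of members of $\mathcal T$ containing $e$.

Consider any $F\subseteq E$ with $d_F=x$. Every triangle in $F$ belongs to $\mathcal T$. At each vertex of a triangle $T\in\mathcal T$, the set $F$ omits at most one edge, so $F$ omits at most one edge of $T$. The number of triangles in $F$ is therefore

$$\tau(F)=\sum_{T\in\mathcal T}\bigl(|F\cap T|-2\bigr)=c(F)-2|\mathcal T|.$$

Put $K=1+\sum_{e\in E}|w(e)|$ and $w'=w-Kc$. Then

$$w'(F)=w(F)-K\tau(F)-2K|\mathcal T|.$$

The $w$-weights of any two edge sets differ by less than $K$. So a set $F$ maximizing $w'(F)$ subject to $d_F=x$ minimizes $\tau(F)$ and, subject to that, maximizes $w(F)$. We compute such a set with one call to the $b$-matching algorithm. If there is none, or if it contains a triangle, then $x\notin J_{\rm tri}(G)$. Otherwise it attains $f_{\rm tri}(x)$. ∎

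Since $c(e)\le2$, we have $|w'(e)|<3K$. Thus bounds on $\gamma$ that depend logarithmically on integer weights also keep their order.

## 4 Augmenting triangle-free 2-matchings

We need only the following exchange property. Its statement is known, since it follows from [7, Theorem 1]. Our contribution is the proof in Sections 4.1 and 4.2.

**Theorem 4.1.** *Let $M$ and $N$ be triangle-free 2-matchings in a simple subcubic graph, with $|M|<|N|$. There is a set $P\subseteq M\triangle N$ such that $M\triangle P$ and $N\triangle P$ are triangle-free 2-matchings and $d_{M\triangle P}=d_M+\chi_u+\chi_v$ for some vertices $u,v$, possibly equal.*

We first deduce the main theorem, by the induction on cardinality familiar from the Hungarian method (see [14, Chapter 17]).

*Proof of Theorem 1.2.* Let $W_k$ be the maximum weight of a triangle-free 2-matching with at most $k$ edges. We claim that after $k$ updates,

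$$x(V)=2k\quad\text{and}\quad f_{\rm tri}(x)=W_k. \tag{2}$$

This is clear for $k=0$. Assume (2), and let $M$ attain $f_{\rm tri}(x)$, so that $|M|=k$. If $M$ is a maximum weight triangle-free 2-matching, the algorithm stops with a correct answer.

Otherwise, let $\ell$ be the least integer with $W_\ell>W_k$, and let $N$ attain $W_\ell$. Then $|N|=\ell>k$. Take $P$ from Theorem 4.1. By (1), the set $N\triangle P$ has $\ell-1$ edges, so $w(N\triangle P)\le W_k=w(M)$. By (1) again, $w(M\triangle P)\ge w(N)$. Since $d_{M\triangle P}$ is a candidate in Step 1,

$$f_{\rm tri}(y^*)\ge W_\ell>W_k .$$

Hence the algorithm moves to $y^*$, and $y^*(V)>2k$. As $y^*(V)$ is even and $\|y^*-x\|_1\le2$, we get $y^*(V)=2k+2$. Consequently

$$W_{k+1}\ge f_{\rm tri}(y^*)\ge W_\ell\ge W_{k+1},$$

which proves (2) for $k+1$.

A 2-matching has at most $n$ edges, so the algorithm stops, with a correct answer, after at most $n$ updates. Each execution of Step 1 examines $O(n^2)$ vectors in $\{0,1,2\}^V$, and each of them takes $O(\gamma)$ time by Lemma 3.1. ∎

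### 4.1 A matching that hits every triangle

**Lemma 4.2.** *If $M$ is a triangle-free 2-matching in a simple subcubic graph $G=(V,E)$, then $E\setminus M$ contains a matching that hits every triangle of $G$.*

*Proof.* Let $H$ be the union of all triangles of $G$. It suffices to treat each connected component of $H$ separately. If the component is a single triangle, take one of its edges outside $M$.

Since degrees are at most three, two triangles with a common vertex have a common edge. So any other component contains two distinct triangles $acd$ and $bcd$. A triangle with a vertex in $U=\{a,b,c,d\}$ shares an edge with one of these two, and hence passes through $c$ or $d$. All neighbors of $c$ and $d$ lie in $U$, so this triangle lies within $U$. Thus the component has vertex set $U$.

On $U$, the edges of $M$ form either a 4-cycle or vertex-disjoint paths, possibly of length zero. Number the vertices $v_1,v_2,v_3,v_4$ along the cycle, or along one path after another. Then neither $v_1v_3$ nor $v_2v_4$ belongs to $M$, and any three vertices of $U$ include one of these two disjoint pairs. Take those of the two pairs that are edges of $G$. ∎

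The degree bound cannot be raised to four: in $K_5$, a matching hits at most six of the ten triangles.

### 4.2 Proof of Theorem 4.1

We use the classical decomposition of $M\triangle N$ into alternating trails, followed by Berge's counting argument [1]. The aim, which the transformations in [7] also serve, is to keep two oppositely colored edges of a triangle in the same trail. Lemma 4.2 achieves this for all triangles at once.

Call the edges of $M\setminus N$ *red* and those of $N\setminus M$ *blue*. By Lemma 4.2, there are matchings $X\subseteq E\setminus M$ and $Y\subseteq E\setminus N$, each hitting every triangle. Apply the following rule.

> At each vertex incident with both colors, pair one blue edge with one red edge. Take the blue edge from $X$ if possible, and the red edge from $Y$ if possible.

Joining edges according to these pairs partitions $M\triangle N$ into alternating trails. Each trail either closes up, with all its edge ends paired, or has exactly two unpaired ends. Let $P$ be any one of these trails.

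*Degrees.* Give an unpaired end at $v$ the value $\chi_v$ if it is blue and $-\chi_v$ if it is red. A pair contributes equally to the degrees of $M$ and $N$. Hence $d_N-d_M$ is the sum of the values of all unpaired ends, and $d_{M\triangle P}-d_M$ is the sum of the values of the unpaired ends of $P$.

All unpaired ends at a vertex $v$ have the same color, because a vertex with a pair has at most one further edge. Therefore $d_{M\triangle P}(v)$ lies between $d_M(v)$ and $d_N(v)$. By (1), so does $d_{N\triangle P}(v)$. Thus $M\triangle P$ and $N\triangle P$ are 2-matchings.

*Triangles.* Both sets are contained in $M\cup N$, so consider a triangle $T\subseteq M\cup N$. It has an edge $e\in X$, which must be blue, and an edge $e'\in Y$, which must be red. These edges share a vertex. Since $X$ and $Y$ are matchings, the rule pairs $e$ with $e'$ there. So $P$ contains both or neither of them, and each of $M\triangle P$ and $N\triangle P$ contains exactly one. Neither set contains $T$.

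*Choice of $P$.* Since $|N|>|M|$, some trail $P$ has more blue edges than red ones. By alternation it has two unpaired ends, both blue, say at $u$ and $v$. Then $d_{M\triangle P}=d_M+\chi_u+\chi_v$. ∎

This completes the proof of Theorem 1.2.

## 5 Two further consequences

### 5.1 M-concavity of $f_{\rm tri}$

The same trails give the structural theorem of [5]. For $x,y\in\mathbf Z^V$, an *$(x,y)$-increment* is a vector $s=\pm\chi_u$ with $\|x+s-y\|_1=\|x-y\|_1-1$.

**Corollary 5.1** (Kobayashi [5]). *For a simple subcubic graph with real edge weights, $f_{\rm tri}$ is M-concave in the sense of [9]. That is, for all $x,y\in J_{\rm tri}(G)$ and every $(x,y)$-increment $s$, some $(x+s,y)$-increment $t$ satisfies $x+s+t\in J_{\rm tri}(G)$, $y-s-t\in J_{\rm tri}(G)$ and*

$$f_{\rm tri}(x)+f_{\rm tri}(y)\le f_{\rm tri}(x+s+t)+f_{\rm tri}(y-s-t).$$

*Proof.* Let $M$ and $N$ attain $f_{\rm tri}(x)$ and $f_{\rm tri}(y)$, and form the trails of Section 4.2. The assumption $|M|<|N|$ was used there only in the final choice of $P$.

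The values of the unpaired ends add up to $y-x$ without cancellation, so one end has value $s$. Let $P$ be its trail. The value $t$ of the other unpaired end of $P$ is then an $(x+s,y)$-increment. The triangle-free 2-matchings $M\triangle P$ and $N\triangle P$ have degree sequences $x+s+t$ and $y-s-t$, and (1) gives the inequality. ∎

### 5.2 Reduction to a single matching problem

We combine Lemma 4.2 with the standard reduction of minimum weight edge cover to maximum weight matching. Paluch and Wasylkiewicz [13] also pass to the complement, together with gadgets, for restricted $t$-matchings with $t\ge3$.

*Proof of Theorem 1.3.* No optimal solution uses an edge of negative weight, so we delete these edges and assume $w\ge0$. If $v$ has degree three, let $\mu(v)$ be the least weight of an edge at $v$. Otherwise put $\mu(v)=0$. For a matching $X$, define

$$\operatorname{cost}(X)=w(X)+\sum_{v\text{ not covered by }X}\mu(v).$$

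Suppose that $X$ hits every triangle. Delete from $E$ the edges of $X$ and a lightest edge at each uncovered vertex of degree three. What remains is a triangle-free 2-matching $M_X$ with $w(M_X)\ge w(E)-\operatorname{cost}(X)$.

Conversely, let $M$ be any triangle-free 2-matching. Extend the matching of Lemma 4.2 to a maximal matching $X$ in $E\setminus M$. Each uncovered vertex of degree three is incident with an edge of $E\setminus(M\cup X)$, and by maximality no such edge joins two uncovered vertices. Hence $\operatorname{cost}(X)\le w(E)-w(M)$.

So matchings that hit every triangle exist, and $M_X$ is optimal whenever $X$ has minimum cost among them. To find such an $X$, let $c(e)$ now be the number of triangles of $G$ containing $e$, and put

$$K=1+w(E)+\mu(V),\qquad w^*(uv)=Kc(uv)+\mu(u)+\mu(v)-w(uv).$$

A matching $X$ has at most one edge in each triangle, so it hits exactly $c(X)$ triangles. Moreover,

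$$w^*(X)=Kc(X)+\mu(V)-\operatorname{cost}(X),\qquad 0\le\operatorname{cost}(X)<K.$$

A matching of maximum $w^*$-weight therefore hits every triangle and has minimum cost subject to this. Gabow's algorithm [2] finds it in $O(n(|E|+n\log n))=O(n^2\log n)$ time. All other steps take $O(n)$ time. ∎
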